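\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A Short Proof That Swap Schelling Games on Trees\\ May Have No Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a swap Schelling game, agents of $k$ types fill the nodes of a graph, and two agents trade places if this gives each of them a larger fraction of neighbors of her own type. Agarwal, Elkind, Gan and Voudouris showed that for every $k\ge 2$ some such game on a tree has no equilibrium, although all agents are free to move. We give a short proof of this theorem. It consists of one swap and one count, and treats all $k$ at once without case analysis. The same two steps give a short proof that, on general graphs and for every fixed $k\ge 2$, deciding whether an equilibrium exists is NP-complete, again with all agents free to move.
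\end{abstract}

\section{Introduction}
People who choose a home often care about who lives next door. \citet{S71} used a simple model to show that even mild preferences of this kind can segregate a population: agents of two types live on a line or a grid, and those with too few similar neighbors relocate. Later work turned this process into a game on a graph, in which an agent moves only if she gains by doing so. The first question about such a game is whether some placement of the agents is stable.

\citet{CLM18} and \citet{E19} studied when improving moves converge; for swaps, they always do on regular graphs. \citet{EGISV19} considered agents who jump to empty nodes, possibly alongside \emph{stubborn} agents who never move, and found trees on which no placement is stable.

\citet{AEGV20} studied the version of the latter model in which every node is occupied and agents move by swapping. Their Theorem~3.1 states that, for any number $k\ge2$ of types, equilibria can fail to exist on a tree, even without stubborn agents.\footnote{All theorem numbers and comparisons refer to the arXiv version of that paper. See \citet{AEGISV21} for a journal article covering both jump and swap games.} The proof handles $k=2$ by inspecting a ten-node tree. For $k\ge3$ it uses a separate family of trees and three lemmas; the second lemma splits into two cases, and the third treats $k=3$ and $k\ge4$ separately. We know of no simpler proof in the later literature.

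\subsection{Our Contribution}
We prove this theorem in full by a single argument for all $k\ge2$ (Theorem~\ref{thm:non-existence}). As in the original examples, all types have the same size.

The simplification comes from tracking the \emph{unordered pair} of types on each edge. In an equilibrium without stubborn agents, a pair of distinct types that appears on an edge at a leaf cannot appear on any disjoint edge. This statement does not mention which type is on the leaf or where the second edge lies, so these possibilities never have to be distinguished. Divisibility then supplies one such pair, and one of its two types turns out to have too little room in the tree.

Agarwal {\em et al.}\ also show that deciding whether an equilibrium exists on a general graph is NP-complete for every fixed $k\ge 2$ (their Theorem~3.5). Their reduction combines three gadgets whose utilities are tuned by stubborn agents. Our argument gives a short proof of this result too, without stubborn agents (Theorem~\ref{thm:hardness}).

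\subsection{Further Related Work}
Several of our ingredients are due to \citet{AEGV20}. Our trees have the same shape as theirs, and for $k=2$ the two games are identical. The swap in Lemma~\ref{lem:edge} occurs repeatedly in their case analysis, and their Lemma~3.2 is the special case of two leaves of one type whose parents share another type. What we add is the symmetric form of the lemma and the count that replaces the cases.

\citet{BBLM22} prove that equilibria exist when all degrees differ by at most one. They also characterize the equilibria of games with two types by sums of utilities (Lemma~2.1 in the arXiv version); for $k=2$, our lemma follows from that characterization as well. NP-hardness without stubborn agents was established by \citet{KBFN22}, who work with two types and whose reduction also uses stars. Finally, our reduction adds a node for every edge of a graph, as in the textbook reduction from {\sc Vertex Cover} to {\sc Dominating Set}; Agarwal {\em et al.}\ use this device in their study of integration. The only external result on which our proofs rely is the NP-hardness of {\sc Independent Set}, needed for Theorem~\ref{thm:hardness}.

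\section{Preliminaries}
A {\em $k$-swap game} consists of a connected simple graph with $n$ nodes, the {\em topology}, and $n$ agents divided into $k\ge2$ {\em types} $T_1,\dots,T_k$. Throughout this paper all agents are {\em strategic}, that is, free to move. An {\em assignment} puts one agent on each node. The {\em utility} of an agent is the fraction of her neighbors who have her type. A swap of two agents is {\em profitable} if it strictly raises the utilities of both; this is possible only if their types differ. An {\em equilibrium} is an assignment with no profitable swap.

We regard types as colors and give each node the color of its occupant. For distinct colors $x$ and $y$, an {\em $\{x,y\}$-edge} has one endpoint of each color. An edge is {\em pendant} if one of its endpoints is a leaf. By a {\em star} we mean a node, its {\em center}, together with the leaves of the topology adjacent to it. Thus a star is connected, and all of its edges are pendant.

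\section{Existence of Equilibria}
We first prove the non-existence theorem.

\begin{theorem}[\citealp{AEGV20}]\label{thm:non-existence}
For each $k\ge2$, some $k$-swap game on a tree, with strategic agents only, has no equilibrium.
\end{theorem}

\begin{proof}
Take $k^2-1$ disjoint stars with $k+1$ nodes each, and join their centers to a root $\alpha$. This tree has $1+(k^2-1)(k+1)=k(k^2+k-1)$ nodes. Let each type have $k^2+k-1$ agents. We use the following lemma, which holds on every topology.

\begin{lemma}\label{lem:edge}
In an equilibrium of a game with strategic agents only, no pendant $\{x,y\}$-edge is disjoint from another $\{x,y\}$-edge.
\end{lemma}

\begin{proof}
Suppose that there are two such edges, and name the colors so that the leaf of the pendant edge has color $x$. Swap the agent on this leaf with the agent of color $y$ on the other edge. The remaining two endpoints keep their colors. Hence the utility of the first agent rises from $0$ to a positive value, and that of the second rises from less than $1$ to $1$.
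\end{proof}

Suppose that the game has an equilibrium, and call the color of $\alpha$ red. The stars contain $k(k+1)-2$ red nodes in total, which is not a multiple of $k+1\ge3$. So some star $S$ is only partly red, and has an edge between red and another color, say blue.

No star is entirely blue, since the edge joining it to $\alpha$ would be a $\{\text{red},\text{blue}\}$-edge disjoint from $S$, contrary to Lemma~\ref{lem:edge}. Hence every star with a blue node contains a $\{\text{blue},x\}$-edge for some other color $x$. By the lemma again, each $x$ occurs in this way in at most one star. The blue nodes therefore lie in at most $k-1$ stars, with at most $k$ in each. But there are $k^2+k-1>k(k-1)$ blue agents, a contradiction.
\end{proof}

We remark that the exact parameters matter little. If each star has $s\ge2$ nodes, the proof needs only that no type has size congruent to $1$ modulo $s$, and that every type has more than $(k-1)(s-1)$ agents. It therefore also covers the original games of \citet{AEGV20} for $k\ge3$, in which $s=k+1$ and each type has $k^2-2$ agents. If types may have different sizes, we can instead take $k^2-1$ stars with $s=3$, two types of size $3k-1$, and $k-2$ types of size $3k$. This gives an example with only $3k^2-2$ nodes.

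If the centers of the stars form a clique and the types are large, the same count forces every star to be monochromatic. This is the basis of the next proof.

\begin{theorem}\label{thm:hardness}
For each fixed $k\ge2$, the problem of deciding whether a $k$-swap game on a general topology has an equilibrium is NP-complete, even if all agents are strategic.
\end{theorem}

\begin{proof}
An assignment can be tested by trying all swaps, so the problem is in NP. For hardness we use {\sc Independent Set}, the NP-complete problem of deciding whether a graph $H_0$ has $\lambda$ pairwise non-adjacent nodes \citep{GJ79}. Let $h$ be the number of nodes of $H_0$. We may assume that $k<\lambda\le h-k$, since for fixed $k$ exhaustive search solves all other instances in polynomial time.

Form $H=(X,Y)$ from $k-1$ disjoint copies of $H_0$ by adding all edges between different copies. Every independent set of $H$ lies within one copy. Put $s=|X|+|Y|$, and define the following game of polynomial size.
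\begin{itemize}
\item The topology contains a clique on $X$. Each node of $X$ receives $s-1$ leaves, and so becomes the center of a star with $s$ nodes. For each edge $e\in Y$ there is one further node $z_e$, adjacent only to the two endpoints of $e$.
\item Each of the types $T_1,\dots,T_{k-1}$ has $\lambda s$ agents. The remaining $(k-1)(h-\lambda)s+|Y|$ agents form the type $T_k$, which we call blue.
\end{itemize}
Every type has at least $ks$ agents. Moreover, at least half of the neighbors of each center are its own leaves, as it has at most $|X|-1+|Y|=s-1$ other neighbors.

Suppose that $H_0$ has an independent set of size $\lambda$, and let $I_1,\dots,I_{k-1}$ be its copies in $H$. For each $\ell<k$, fill the stars centered in $I_\ell$ with type $T_\ell$, and make all other nodes blue. A profitable swap would involve a non-blue agent, say a red one, who moves to a non-red node. Her current utility is at least $1/2$, because her star is red. However, at most half of the neighbors of any non-red node are red. For a node of a star this holds because the star is monochromatic, and for $z_e$ it holds because the red centers are independent in $H$. The swap makes no node red except her destination, so her new utility is at most $1/2$. The assignment is thus an equilibrium.

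Conversely, consider any equilibrium. Suppose that some color $x$ fills no star. Then every star in which $x$ appears contains an $\{x,y\}$-edge for some $y$, and by Lemma~\ref{lem:edge} there are at most $k-1$ such stars. So $x$ has at most $(k-1)s+|Y|<ks$ nodes, which is too few. Hence every color fills a star. Since $X$ is a clique, for any two colors $x$ and $y$ there is now an $\{x,y\}$-edge joining two monochromatic stars. By the lemma, no star contains an $\{x,y\}$-edge; that is, all stars are monochromatic.

Let red be the color of $T_1$. There are $\lambda s$ red nodes, and fewer than $s$ nodes lie outside the stars, so exactly $\lambda$ centers are red. Suppose that two of them form an edge $e\in Y$. As $\lambda\ge3$, there is a third red center $u$, and it is adjacent to a center of every other color. The node $z_e$ is not red, because the red stars use up all red agents. Swapping the agents on $z_e$ and $u$ raises the utility of the first from $0$ to a positive value, and that of the second from less than $1$ to $1$, a contradiction. Therefore the red centers form an independent set of size $\lambda$ in $H$, and hence in a copy of $H_0$.
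\end{proof}

\section{Conclusions and Open Problems}
One restriction on pendant edges accounts both for the absence of equilibria on certain trees and for the hardness of deciding their existence on general graphs. The argument leaves two questions about trees unanswered. First, our smallest examples with $k$ types have $3k^2-2$ nodes; do $O(k)$ nodes suffice? Second, the degree of our root grows with $k$; is there, for every $k\ge2$, a game without an equilibrium on a tree of maximum degree $3$, as there is for $k=2$?

\end{document}
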